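\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{geometry}
\allowdisplaybreaks[4]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\prox}{\mathrm{prox}}

\begin{document}
\title{Tight Consensus Requirements of Decentralized Proximal Gradient Descent with Variance Reduction over Time-varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

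\begin{abstract}
Multi-consensus methods replace exact averaging by several gossip rounds per iteration. One of them is DPSVRG, a decentralized proximal method with variance reduction, for which an $O(1/T)$ rate has been claimed on general convex objectives. In this paper, we determine how much consensus this method needs. For every uniformly mixing time-varying network and every gossip schedule, its worst-case error after $T$ iterations is $\Theta\big((R^2/\alpha+\alpha\zeta^2\Lambda_T)/T\big)$, up to network constants. Here $\alpha$ is the step size, $R$ is the initial distance, $\zeta$ is the data heterogeneity, and $\Lambda_T$ is the norm of the sum of the squared mixing errors. We further prove that the $O(1/T)$ rate holds on all problems if and only if the mixing errors are square summable. The same condition characterizes the convergence, and even the boundedness, of the iterates. The original schedule of DPSVRG violates this condition. Its worst-case rate is $\Theta(\log T/T)$, and the claimed rate fails on a fixed $\ell_1$-regularized problem in three dimensions, although it holds for Lipschitz objectives with a bounded solution set. On a static network, the best error that any schedule attains with $N$ communication rounds is $\Theta(\log N/N)$.
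\end{abstract}

\section{Introduction}
\label{sec:intro}

In decentralized learning, each node takes a gradient step on its own data and mixes the result with its neighbors. Different data pull the nodes in different directions, and one gossip round removes only part of the disagreement. With a constant step size, the remainder biases the solution. A standard remedy is \emph{multi-consensus}, in which the nodes gossip several times per iteration \cite{chen,jakovetic,berahas}. It needs no tracking variable and applies to time-varying networks, but one has to choose the number of rounds at each iteration.

Li, Xu, Wang, Wang and Lui \cite{dpsvrg} combine multi-consensus with proximal SVRG \cite{xiao}, using geometrically growing epochs as in \cite{allenzhu}. Their algorithm, DPSVRG, gossips $k$ times at the $k$-th step of every epoch, and they state an $O(1/T)$ rate for convex composite objectives. Like Chen and Ozdaglar \cite{chen}, they regard the network average as a centralized method with a gradient error and a proximal error. The theory of inexact proximal methods \cite{schmidt} then asks that the gradient errors and the square roots of the proximal errors be summable. Both errors are estimated by a multiple of $\sigma_t$, the distance from the mixing matrix of iteration $t$ to exact averaging. This route therefore needs at least $\sum_t\sqrt{\sigma_t}<\infty$.

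Other analyses also give sufficient amounts of consensus. Increasing schedules for smooth objectives are studied in \cite{berahas,choi}, and a budget of rounds is allocated by means of an upper bound in \cite{ren}. The works \cite{jakovetic,rogozin21,rogozin23} use inexact oracles in the sense of \cite{devolder}, where the disagreement enters the error of the smooth part quadratically, and need logarithmically many rounds per iteration. For a single round, the known rates are $\tilde O(T^{-1/2})$ with a regularizer \cite{zeng} and $O(T^{-2/3})$ without one \cite{koloskova}, and the exponent $2/3$ appears as a lower bound in \cite{jakovetic}. We are not aware of a lower bound for general schedules on convex objectives, or of a necessary and sufficient condition for the centralized rate.

In this paper, we ask: \emph{what does an imperfect consensus step \textbf{cost}, and is it ever \textbf{forgotten}?} The schedule of DPSVRG raises this question because it restarts in each epoch. Almost all of its consensus steps are nearly exact, while about $\log T$ of them are poor. If old errors were forgotten, as they are under strong convexity, these few steps would be harmless.

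We prove that in the worst case they are never forgotten. Each consensus step is charged the square of its mixing error, regardless of when it occurred. Our upper and lower bounds match on each given sequence of mixing matrices (Theorem~\ref{thm:main}). The upper bound needs no bounded gradients, and its step size does not depend on the network. We then show that $\sum_t\sigma_t^2<\infty$ is necessary and sufficient for the $O(1/T)$ rate, even when the constant may depend on the problem (Theorem~\ref{thm:iff}). It follows that the rate claimed in \cite{dpsvrg} is false under the assumptions made there. We recover it when the solution set is bounded (Theorem~\ref{thm:compact}), which covers the experiments of \cite{dpsvrg}.

Our lower bounds use the fact that disagreement pushes the network average toward flat regions. This effect was described for decentralized SGD in \cite{zhu}. We construct convex objectives on which these pushes add up coherently for arbitrary mixing matrices. The lower bounds use one sample per node, so they also apply to multi-consensus proximal gradient descent with exact local gradients. They do not apply to methods that correct the heterogeneity with tracking or dual variables, such as \cite{diging,kovalev}.

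Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} describes the algorithm and the drift mechanism. Section~\ref{sec:analysis} proves the three theorems, Section~\ref{sec:schedules} applies them to concrete schedules, and Section~\ref{sec:conclusion} concludes. All lemmas and propositions are proved in the appendix.

\section{Mathematical Model}
\label{sec:model}

This section introduces the network, the quantity that measures its accumulated mixing error, and the class of learning problems.

\subsection{Network Model}

\textbf{Notation.} There are $m\ge2$ nodes. For matrices $X,Y$ with rows $\x_i,\y_i$, we use the \emph{normalized} inner product $\langle X,Y\rangle=\frac1m\sum_i\langle\x_i,\y_i\rangle$ and its norm. This includes vectors in $\R^m$ that hold one scalar per node. Let $J=\frac1m\mathbf 1\mathbf 1^{\mathsf T}$ and $X^\perp=X-JX$. A bar denotes the average over nodes, $\|\cdot\|_2$ is the spectral norm, and $\lesssim$, $\gtrsim$ hide absolute constants.

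\textbf{Time-varying graph.} At iteration $t$ the nodes apply a deterministic, nonnegative, doubly stochastic matrix $\Phi_t$. Under a \emph{schedule} $(c_t)$, this matrix is the product of the next $c_t\ge1$ gossip matrices of the network.

\begin{assumption}
\label{ass:net}
(Uniform Mixing) There is an integer $\tau\ge1$ such that $\|\Phi_{t+\tau}\cdots\Phi_{t+1}-J\|_2\le\frac12$ for all $t\ge0$.
\end{assumption}

We call a network \emph{$b$-connected} if the union of any $b$ consecutive graphs is connected and its doubly stochastic gossip matrices have diagonal and edge weights at least $\eta>0$. Products of such matrices approach $J$ geometrically, with constants depending only on $m,b,\eta$ \cite{nedic}. Hence some $\tau=\tau(m,b,\eta)$ satisfies Assumption~\ref{ass:net} for all schedules. We use the assumption through the following lemma.

\begin{lemma}
\label{lem:filter}
Let $Z_t=\Phi_tZ_{t-1}+\Xi_t$ for $t>t_0$, and put $\Xi_{t_0}=Z_{t_0}$. On any interval $t_0\le t\le k$,
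\[
\sum_t\|Z_t^\perp\|^2\le4\tau^2\sum_t\|\Xi_t\|^2,\qquad \max_t\|Z_t^\perp\|\le2\tau\max_t\|\Xi_t\|.
\]
\end{lemma}

\textbf{Accumulated mixing error.} Define $\sigma_t=\|\Phi_t-J\|_2$ and
\[
\Lambda_k=\Big\|\sum_{t=1}^k(\Phi_t-J)^{\mathsf T}(\Phi_t-J)\Big\|_2
=\max_{\bar e=0,\ \|e\|=1}\ \sum_{t=1}^k\|\Phi_te\|^2 .
\]
Comparing the largest eigenvalue with the trace gives
\begin{equation}
\label{eq:trace}
\frac1m\sum_{t\le k}\sigma_t^2\le\Lambda_k\le\sum_{t\le k}\sigma_t^2 .
\end{equation}

\textbf{Example.} If each iteration either averages exactly or skips communication, i.e.\ $\Phi_t\in\{J,I\}$, then $\Lambda_k$ is the number of skipped synchronizations.

\subsection{Decentralized Optimization Model}

The nodes minimize
\[
F(\x)=f(\x)+h(\x),\qquad f=\frac1m\sum_{i=1}^mf_i,\qquad f_i=\frac1{n_i}\sum_{l=1}^{n_i}f_i^l
\]
over $\x\in\R^d$, starting from a common point $\x^{init}$.

\begin{assumption}
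\label{ass:f}
Each $f_i^l$ is convex and $L$-smooth. The function $h$ is proper, closed and convex. The function $F$ has a minimizer $\x^*$.
\end{assumption}

Both assumptions are in force throughout. We write $F^*=F(\x^*)$ and let $G$ be the matrix with rows $\nabla f_i(\x^*)-\nabla f(\x^*)$. A problem belongs to the class $\mathcal P(R,\zeta)$ if $\|\x^{init}-\x^*\|\le R$ and $\|G\|\le\zeta$. The dimension and the sample sizes are unrestricted.

\section{DPSVRG with a General Schedule}
\label{sec:alg}

\subsection{Algorithm Design}

Fix integers $\beta\ge2$ and $n_0\ge1$. Epoch $s$ has length $K_s=\beta^sn_0$ and ends at iteration $T_s=K_1+\dots+K_s$, with $T_0=0$. After $S$ epochs we write $T=T_S$. Since $T_{S-1}\le K_S-K_1$, we have
\begin{equation}
\label{eq:epochs}
T/2\le K_S\le T,\qquad T_{S-1}+1\le\lfloor T/2\rfloor .
\end{equation}
Let $\prox_h^\alpha\{\mathbf z\}=\arg\min_\y\{h(\y)+\frac1{2\alpha}\|\y-\mathbf z\|^2\}$. Algorithm~\ref{alg:main} is the method of \cite{dpsvrg} with arbitrary matrices $\Phi_t$. The \emph{original schedule} is $c_t=t-T_{s-1}$ in epoch $s$.

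\begin{algorithm}[htbp]
\caption{DPSVRG \textit{at node $i$}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $\x_{i,0}=\tilde\x_i^0=\x^{init}$
\FOR{$s=1,\dots,S$}
\STATE compute $\nabla f_i(\tilde\x_i^{s-1})$
\FOR{$t=T_{s-1}+1,\dots,T_s$}
\STATE draw a fresh uniform index $l\in\{1,\dots,n_i\}$
\STATE $\mathbf v_{i,t}=\nabla f_i^l(\x_{i,t-1})-\nabla f_i^l(\tilde\x_i^{s-1})+\nabla f_i(\tilde\x_i^{s-1})$
\STATE $\x_{i,t}=\prox_h^\alpha\big\{\sum_j[\Phi_t]_{ij}(\x_{j,t-1}-\alpha\mathbf v_{j,t})\big\}$
\ENDFOR
\STATE $\tilde\x_i^s=\frac1{K_s}\sum_{t=T_{s-1}+1}^{T_s}\x_{i,t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Performance measure.} Stack the iterates and snapshots into matrices $X_t$ and $\tilde X^s$, and set
\[
\cF(X)=\frac1m\sum_iF(\x_i)-F^*,\qquad \Err_S=\E\,\cF(\tilde X^S).
\]
Let $\cE_S$ be the supremum of $\Err_S$ over $\mathcal P(R,\zeta)$, and let $\cE_S^0$ be the supremum over its members with $h=0$. All our bounds on $\Err_S$ also hold for the error of the network average $\frac1m\sum_i\tilde\x_i^S$, which is the point analyzed in \cite{dpsvrg}. For upper bounds this follows from convexity, and the lower bounds are proved for that point directly.

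\subsection{Drift Caused by Disagreement}
\label{sec:drift}

\textbf{Why is an error remembered?} Consider the convex valley $v^2/(2w(u))$, whose width $w$ is concave and increasing. Every point of its floor $v=0$ is optimal. A node displaced to either side of the floor receives a push of order $v^2$ toward larger $u$. Averaging cancels the displacements, but it preserves the pushes, since they all have the same sign.

To make this rigorous we need a globally smooth valley. A \emph{width function} is a concave $C^1$ function $w:\R\to\R$ with $w(0)=1$, $w\le3$ and $0\le w'\le1$.

\begin{lemma}
\label{lem:valley}
For each width function there is a convex, $1$-smooth function $\varphi\ge0$ on $\R^2$ with $\varphi(0,0)=0$ and the following property. Its gradient $\nabla\varphi(u,v)=(-z,y)$ satisfies $0\le z\le\frac12$ and $|y|\le1$, and whenever $u\ge0$ and $|v|\le2$,
\begin{equation}
\label{eq:valley}
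y=\frac{v}{1+w(u+z)},\qquad z=\frac12w'(u+z)\,y^2 .
\end{equation}
\end{lemma}

\textbf{Test problems.} Let $g\in\R^m$ satisfy $\bar g=0$. Let $\pi\ge0$ be a convex $1$-smooth \emph{penalty} that vanishes at the origin and depends on $u$, and possibly on a third coordinate $r$, but not on $v$. A test problem has $h=0$, one sample per node, and
\[
f_i=\varphi(u,v)+\pi+g_iv .
\]
It is $2$-smooth, and $F^*=0$ is attained at the origin. We run Algorithm~\ref{alg:main} from the origin with a step size $a\in(0,\frac12]$. The estimator in line 6 is then the exact local gradient. Let $u_t,v_t,r_t,y_t,z_t\in\R^m$ collect the coordinates of the nodes and the components of $\nabla\varphi$ at iteration $t$.

\begin{lemma}
\label{lem:energy}
Suppose that $u_t\ge0$ and $\|\Phi_tg\|\le\frac1{2\sqrt m}$ for $t\le k$. Then for $t\le k$, \eqref{eq:valley} holds at every node and $\|y_t\|\le1/\sqrt m$. Moreover,
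\[
\sum_{t\le k}\|y_t\|^2\ge\frac{a^2}{64}\sum_{t\le k}\|\Phi_tg\|^2 .
\]
\end{lemma}

\textbf{Rescaling.} For $\ell,\xi>0$, replace $f_i(\x)$ by $\ell\xi^2f_i(\x/\xi)$ and use the step size $\alpha=a/\ell$. The new problem is $2\ell$-smooth. Its iterates, heterogeneity and errors are those of the test problem multiplied by $\xi$, $\ell\xi$ and $\ell\xi^2$, respectively.

\section{Convergence Analysis}
\label{sec:analysis}

\subsection{Worst-case Error on a Given Network}

Put $\alpha_{\max}=\frac1{3(\beta+1)L}$. We call a step size \emph{admissible} if $\frac1{LT}\le\alpha\le\alpha_{\max}$.

\begin{theorem}
\label{thm:main}
For every sequence $(\Phi_t)$ satisfying Assumption~\ref{ass:net} and every admissible $\alpha$,
\begin{equation}
\label{eq:main}
\frac{R^2}{\alpha T}+\kappa\,\frac{\alpha\zeta^2\Lambda_T}{T}\ \lesssim\ \cE_S\ \lesssim\ n_0\tau^4\Big(\frac{R^2}{\alpha T}+\frac{\alpha\zeta^2\Lambda_T}{T}\Big),
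\end{equation}
where $\kappa=\min\{1,\frac{1+\Lambda_T}{m\tau}\}$. Without a regularizer,
\begin{equation}
\label{eq:smooth}
\frac{R^2}{\alpha T}+\kappa_0\,\frac{L\alpha^2\zeta^2\Lambda_{\lfloor T/2\rfloor}}{T}\ \lesssim\ \cE_S^0\ \lesssim\ n_0\tau^4\Big(\frac{R^2}{\alpha T}+\frac{L\alpha^2\zeta^2\Lambda_T}{T}\Big),
\end{equation}
where $\kappa_0=\min\{1,\frac{(\alpha L)^3(1+\Lambda_{\lfloor T/2\rfloor})}{m\tau}\}$. The lower bounds hold already in dimension two.
\end{theorem}

\textbf{Outline of the Proof.} For the upper bound, we follow the squared distances of all nodes to $\x^*$ instead of passing to a virtual central node, so that no proximal error arises. For the lower bound, the early mixing errors move the nodes along the valley. We tilt its floor so slightly that they cannot return within $T$ iterations. A second instance accounts for the late errors.

\begin{remark}
Since $\kappa\ge1/(m\tau)$, the two sides of \eqref{eq:main} differ by a factor depending only on $m,\tau,n_0$. The dependence on $m$ disappears once $\Lambda_T\ge m\tau$. Note also that $\Lambda_T$ does not depend on the order of $\Phi_1,\dots,\Phi_T$. In the worst case, an early error therefore costs as much as a late one.
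\end{remark}

We first collect the estimates needed for the upper bound. Translate the problem so that $\x^*=0$, and define the nonnegative convex functions
\[
D_i(\x)=f_i(\x)-f_i(0)-\langle\nabla f_i(0),\x\rangle,\qquad
H(\x)=h(\x)-h(0)+\langle\nabla f(0),\x\rangle .
\]
Write $\cD(X)=\frac1m\sum_iD_i(\x_i)$ and $\cH(X)=\frac1m\sum_iH(\x_i)$. Let $U_t$ have rows $\mathbf v_{i,t}-\nabla f_i(0)$. Line 7 of the algorithm becomes
\begin{equation}
\label{eq:update}
Y_t=X_{t-1}-\alpha U_t,\qquad Q_t=\Phi_t(Y_t-\alpha G),\qquad X_t=\prox_H^\alpha\{Q_t\},
\end{equation}
where the proximal operator acts on each row. Finally, put
\[
\delta_t=\alpha\|\Phi_tG\|,\qquad p_t=2\alpha\cD(X_{t-1})+2\alpha\cH(X_t)+\|X_t-Q_t\|^2 .
\]
The columns of $G$ have zero mean, so $\sum_{t\le k}\delta_t^2\le\alpha^2\zeta^2\Lambda_k$. Let $\E_t$ denote expectation conditional on the first $t-1$ iterations.

\begin{lemma}
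\label{lem:step}
For every iteration $t$ of epoch $s$,
\begin{align}
\E_t\big[\|X_t\|^2+p_t\big]&\le\|X_{t-1}\|^2+\E_t\big[\alpha^2\|U_t\|^2+2\delta_t\|Y_t^\perp\|+\delta_t^2\big],\label{eq:step}\\
\E_t\|U_t\|^2&\le4L\big(\cD(X_{t-1})+\cD(\tilde X^{s-1})\big),\label{eq:var}\\
\cF(X_t)&\le2\cD(X_t)+\cH(X_t)+2L\|X_t^\perp\|^2,\qquad\|X_t^\perp\|\le\|Y_t^\perp\|+\delta_t .\label{eq:gap}
\end{align}
\end{lemma}

\begin{proposition}
\label{prop:upper}
If $0<\alpha\le\alpha_{\max}$, then for every problem in $\mathcal P(R,\zeta)$ and every $k\ge1$,
\[
\sum_{t=1}^k\E\big[\alpha\cF(X_t)+\alpha^2\|U_t\|^2+\|Y_t^\perp\|^2\big]\lesssim n_0\tau^4\big(R^2+\alpha^2\zeta^2\Lambda_k\big).
\]
If $h=0$, then also $\sum_{t\le k}\E\,\cF(X_t)\lesssim n_0\tau^4(R^2/\alpha+L\alpha^2\zeta^2\Lambda_k)$.
\end{proposition}

The next proposition measures the drift in a tilted valley.

\begin{proposition}
\label{prop:drift}
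Let $aT\ge\frac12$, $k<T$, and $\|\Phi_tg\|\le\frac1{2\sqrt m}$ for $t\le k$. Put $B=a^3\sum_{t\le k}\|\Phi_tg\|^2$ and use the penalty $\pi=\frac\mu2u^2$ with $\mu=\frac1{2aT}$. There is a width function for which $u_t\ge0$ for all $t$, and
\[
\bar u_t\ge\frac{B}{256\sqrt{2\tau+B}}\qquad\text{for }k<t\le T .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By convexity and \eqref{eq:epochs},
\begin{equation}
\label{eq:jensen}
\Err_S\le\frac2T\sum_{t=T_{S-1}+1}^T\E\,\cF(X_t).
\end{equation}
Proposition~\ref{prop:upper} now gives both upper bounds. For the lower bounds it suffices to attain each term on some instance. Put $k=\lfloor T/2\rfloor$.

\textbf{Initial distance.} Take $d=1$, $h=0$, $f_i(x)=x^2/(4\alpha T)$ and $x^{init}=R$. For $t\le T$ the iterates equal $(1-\frac1{2T})^tR\ge R/2$, so the error is at least $R^2/(16\alpha T)$. From now on we may assume $\zeta>0$.

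\textbf{Early errors.} Suppose $\Lambda_k>0$, and let $e$ attain the maximum defining $\Lambda_k$. Then $\|\Phi_te\|^2\le\min\{1,\Lambda_k\}$ for $t\le k$. Hence Proposition~\ref{prop:drift} applies to $g=\nu e$ with $\nu^2=1/(4m\min\{1,\Lambda_k\})$, and
\[
B=a^3\nu^2\Lambda_k=\frac{a^3\max\{1,\Lambda_k\}}{4m}.
\]
The iterations $k+1,\dots,T$ form at least half of the last epoch, and $F\ge\frac\mu2u^2$. The error of the test problem is therefore $\gtrsim\frac{B}{aT}\cdot\frac{B}{2\tau+B}$. Rescale with $\ell=a/\alpha$ and $\xi=\zeta/(\ell\nu)$. The heterogeneity becomes $\zeta$, and the error becomes
\begin{equation}
\label{eq:early}
\gtrsim\ \frac{\ell\alpha^2\zeta^2\Lambda_k}{T}\cdot\frac{B}{2\tau+B}.
\end{equation}
The choice $a=\alpha L/2$, $\ell=L/2$ proves the lower bound in \eqref{eq:smooth}.

For \eqref{eq:main}, choose $a=\frac12$ and $\ell=\frac1{2\alpha}$, and move the valley into the regularizer. The rescaled function $\varphi+\pi$, which we call $\psi$, is convex and $\frac1\alpha$-smooth. By Moreau's theorem \cite{moreau}, every such function has the form $\psi(\x)=\min_\y\{h(\y)+\frac1{2\alpha}\|\y-\x\|^2\}$ with $h$ proper, closed and convex. Then $\prox_h^\alpha=I-\alpha\nabla\psi$ and $h\ge\psi$, and $h$ attains its minimum $0$ at the origin.

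Use this $h$ with the linear losses $f_i=\zeta e_iv$, starting at the origin. With $Q_0=0$, the inputs of the proximal operator obey
\[
Q_t=\Phi_t\big(Q_{t-1}-\alpha\nabla\psi(Q_{t-1})-\alpha G\big),
\]
which is the rescaled test recursion. The $u$-coordinates of $X_t=Q_t-\alpha\nabla\psi(Q_t)$ are at least $1-a\mu\ge\frac12$ times those of $Q_t$. Thus \eqref{eq:early} holds for this problem, which proves \eqref{eq:main} when $\Lambda_k\ge\Lambda_T/2$.

\textbf{Late errors.} If $\Lambda_k<\Lambda_T/2$, there is a unit vector $e$ with $\bar e=0$ and $\sum_{k<t\le T}\|\Phi_te\|^2\ge\Lambda_T/2$. Let $M=\sqrt m\,\alpha\zeta$. In coordinates $(v,r)$ take
\[
f_i=\zeta e_iv,\qquad h(v,r)=\begin{cases}Mr/\alpha,&v^2\le2Mr,\\+\infty,&\text{otherwise},\end{cases}
\]
and start at the minimizer $0$. Suppose $(v,r)=\prox_h^\alpha\{(q,r')\}$ with $r'\ge0$. The optimality conditions give a multiplier $\chi\ge0$ with
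\[
q=(1+\chi/M)v,\qquad \chi=M+r-r',\qquad \chi(2Mr-v^2)=0 .
\]
Hence $\chi\le M+v^2/(2M)$, and $|q|\le3|v|$ whenever $|v|\le M$.

The $v$-coordinates entering the proximal operator are $\Phi_t(v_{t-1}-\alpha\zeta e)$. If all entries of $v_t$ lie in $[-M,M]$, it follows that
\[
\alpha\zeta\|\Phi_te\|\le\|v_{t-1}\|+3\|v_t\| .
\]
Otherwise $\|v_t\|\ge M/\sqrt m=\alpha\zeta$, and the same inequality holds. On its domain, $F=h$ is linear and at least $v^2/(2\alpha)$. Using \eqref{eq:epochs}, the error of the averaged output is at least
\[
\frac1{2\alpha T}\sum_{t=T_{S-1}+1}^T\|v_t\|^2\ \ge\ \frac{\alpha\zeta^2}{40T}\sum_{t=k+1}^T\|\Phi_te\|^2\ \ge\ \frac{\alpha\zeta^2\Lambda_T}{80T}.\qedhere
\]
\end{proof}

\subsection{Convergence on a Fixed Problem}

The instances above depend on $T$. They leave open the possibility that every fixed problem enjoys the rate $O(1/T)$ with its own constant. The following theorem settles this question.

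\begin{theorem}
\label{thm:iff}
Fix $(\Phi_t)$ and $0<\alpha\le\alpha_{\max}$. The following statements are equivalent.
\begin{enumerate}
\item[(1)] $\sum_{t=1}^\infty\sigma_t^2<\infty$.
\item[(2)] On every problem, $\Err_S=o(1/T)$.
\item[(3)] On every problem, $\Err_S=O(1/T)$.
\item[(4)] On every problem, all nodes converge almost surely to a common minimizer.
\item[(5)] On every problem, the iterates are almost surely bounded.
\end{enumerate}
\end{theorem}

Necessity rests on a single valley that carries infinitely many penalties, each acting on its own time scale.

\begin{proposition}
\label{prop:fixed}
Suppose $\sum_t\sigma_t^2=\infty$. Let $0<\alpha\le1/L$, $\varepsilon\in(0,1)$ and $\lambda\ge0$, and allow arbitrary epoch lengths. There is a problem on $\R^3$ with $h=\lambda\|\cdot\|_1$, one sample per node and globally bounded gradients, such that $\x^{init}$ is a minimizer, $\|\bar\x_t\|\to\infty$, and
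\[
\Err_S\ge\frac{(\Lambda_{T_{S-1}})^{1-\varepsilon}}{T_S}\qquad\text{for infinitely many }S .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Clearly (2) implies (3), and (4) implies (5). By Proposition~\ref{prop:fixed} and \eqref{eq:trace}, each of (3) and (5) implies (1).

Assume (1). Then $\sum_t\delta_t^2<\infty$, and the series in Proposition~\ref{prop:upper} converges. The sum in \eqref{eq:jensen} is part of its tail, which proves (2). By \eqref{eq:gap}, we also have $\cF(X_t)\to0$ and $X_t^\perp\to0$ almost surely.

We finish with the usual quasi-Fej\'er argument \cite{combettes}. Inequality \eqref{eq:step} has the form
\[
\E_t\|X_t-\x^*\|^2\le\|X_{t-1}-\x^*\|^2+\epsilon_t,\qquad \epsilon_t\ge0,\quad\sum_t\E\epsilon_t<\infty,
\]
where $\x^*$ is subtracted from each row. A nonnegative process satisfying such an inequality converges almost surely \cite{robbins}. The minimizer $\x^*$ was arbitrary. Applying this to a countable dense set of minimizers, we find that almost surely $\|X_t-\x\|$ converges for all minimizers $\x$ at once. In particular, $X_t$ has a cluster point. Its rows agree, and by lower semicontinuity they equal some minimizer $\x$. The limit of $\|X_t-\x\|$ is then zero, which proves (4).
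\end{proof}

\subsection{Bounded Solution Sets}

In Proposition~\ref{prop:fixed} the nodes escape along an unbounded solution set. When this is excluded, it is enough to control one epoch at a time.

\begin{theorem}
\label{thm:compact}
Let $0<\alpha\le\alpha_{\max}$ and $\sup_s\sum_{T_{s-1}<t\le T_s}\sigma_t^2<\infty$. If the functions $f_i^l$ and $h$ are Lipschitz on $\R^d$ and the set of minimizers is bounded, then $\Err_S=O(1/T)$.
\end{theorem}

\begin{proof}
Take $\x^*=0$. Below, $c,C>0$ denote varying constants that do not depend on $t$ or $s$.

\textbf{Moment bound.} The Lipschitz conditions bound $U_t$ and $X_t-\Phi_tX_{t-1}$ by constants. By Lemma~\ref{lem:filter}, the same is true of $X_t^\perp$, and hence of $Y_t^\perp$ and $X_t-X_{t-1}$. A finite convex function with a nonempty bounded set of minimizers grows at least linearly, so $\cF(X)\ge c\|X\|-C$. Since $\cH$ is Lipschitz, \eqref{eq:step} and \eqref{eq:gap} give
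\[
\E_t\|X_t\|^2\le\|X_{t-1}\|^2-\alpha\cF(X_{t-1})+C\le\|X_{t-1}\|^2-c\|X_{t-1}\|+C .
\]
By Jensen's inequality, $\E_t\|X_t\|\le\|X_{t-1}\|-c$ whenever $\|X_{t-1}\|$ is large. The increments are bounded, so expanding the exponential to second order, as in \cite{hajek}, gives
\[
\E_t\exp(\theta\|X_t\|)\le(1-c\theta)\exp(\theta\|X_{t-1}\|)+C
\]
for a small fixed $\theta>0$. Thus $\sup_t\E\|X_t\|^2<\infty$, and $\E\cD(X_t)$ is bounded too.

\textbf{Outer loop analysis.} Let $P_s$, $\Delta_s$ and $A_s$ be the sums of $\E p_t$, $\E\|Y_t^\perp\|^2$ and $\delta_t^2$ over epoch $s$. By hypothesis $A_s\le C$. For $s\ge2$ put $P_s^+=\max\{P_s,P_{s-1}\}$. Inequality \eqref{eq:var} and the convexity of $\cD$ give
\[
\alpha^2\sum_{T_{s-1}<t\le T_s}\E\|U_t\|^2\le2\alpha L(P_s+\beta P_{s-1})+C\le\tfrac23P_s^++C .
\]
From \eqref{eq:update} we have
\begin{equation}
\label{eq:Y}
Y_{t+1}=\Phi_tY_t+\big[(X_t-Q_t)-\alpha\Phi_tG-\alpha U_{t+1}\big].
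\end{equation}
Lemma~\ref{lem:filter}, started at the beginning of the epoch, yields $\Delta_s\le C(1+P_s^+)$. Summing \eqref{eq:step} over the epoch, we obtain
\[
P_s\le\tfrac23P_s^++2\sqrt{A_s\Delta_s}+C\le\tfrac23P_s^++C\sqrt{1+P_s^+}.
\]
Thus $P_s\le C$ whenever $P_s\ge P_{s-1}$. Consequently $P_s$ and $\Delta_s$ are bounded, and \eqref{eq:gap} and \eqref{eq:jensen} complete the proof.
\end{proof}

\section{Comparison of Consensus Schedules}
\label{sec:schedules}

In this section the network, $L$, $\beta$, $n_0$ and $R,\zeta>0$ are fixed, and asymptotic constants may depend on them.

\subsection{The Original Schedule}

\begin{corollary}
\label{cor:original}
Consider a $b$-connected network whose graph is never complete. Run DPSVRG with its original schedule and a fixed $0<\alpha\le\alpha_{\max}$.
\begin{enumerate}
\item[(1)] Both $\cE_S$ and $\cE_S^0$ are $\Theta(\log T/T)$.
\item[(2)] For each $\varepsilon>0$, there is a fixed $\ell_1$-regularized problem on $\R^3$ with bounded gradients on which $\|\bar\x_t\|\to\infty$ and $\Err_S\ge(\log T)^{1-\varepsilon}/T$ infinitely often.
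\item[(3)] On each fixed $\ell_1$-regularized logistic regression problem, $\Err_S=O(1/T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
At the $k$-th step of an epoch, $\sigma_t\le2^{-\lfloor k/\tau\rfloor}$ with $\tau=\tau(m,b,\eta)$. Each epoch therefore contributes at most $2\tau$ to $\sum_t\sigma_t^2$. At its first step, $\Phi_t$ has a zero entry, so $\sigma_t\ge1/m$. By \eqref{eq:trace}, $S/m^3\le\Lambda_T\le2\tau S$. Since $S=\Theta(\log T)$, the claims follow from Theorem~\ref{thm:main}, Proposition~\ref{prop:fixed} with a smaller $\varepsilon$, and Theorem~\ref{thm:compact}.
\end{proof}

\begin{remark}
The problem in (2) satisfies the hypotheses of \cite[Theorem~3]{dpsvrg}. By Proposition~\ref{prop:fixed}, such a problem exists for every $\alpha\le1/L$ and every growth factor $\beta>1$. Hence the $O(1/T)$ rate stated in the abstract and conclusion of \cite{dpsvrg} does not hold in general. The proof there verifies summability only within each epoch. It also uses $\rho\beta\ge2$ for its contraction factor $\rho$, so its bound $\rho^S$ is at least of order $2^S/T$.
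\end{remark}

\subsection{Communication Cost}

Let the gossip matrix $W$ be static and symmetric, with $\gamma=\|W-J\|_2\in(0,1)$. Then $\Lambda_T=\sum_{t\le T}\gamma^{2c_t}$. Table~\ref{tab} lists the errors that follow from \eqref{eq:main}.

\begin{table}[htbp]
\caption{Order of the worst-case error $\cE_S$ with the best admissible step size}
\label{tab}
\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
\textbf{Schedule}&$\Lambda_T$&\textbf{after $T$ iterations}&\textbf{after $N$ rounds}\\
\hline
single consensus&$T$&$1/\sqrt T$&$1/\sqrt N$\\
\hline
original&$\log T$&$\sqrt{\log T}/T$&$\sqrt{(\log N)/N}$\\
\hline
$c_t=\lceil\ln(t+1)/\ln(1/\gamma)\rceil$&$1$&$1/T$&$(\log N)/N$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{corollary}
For fixed $0<\alpha\le\alpha_{\max}$, the schedule $c_t=\lceil A\ln(t+1)\rceil$ gives the rate $O(1/T)$ on all problems if and only if $A>\frac1{2\ln(1/\gamma)}$. Moreover, the infimum of $\cE_S$ over all schedules, numbers of epochs and admissible step sizes that use at most $N$ rounds is $\Theta(\log N/N)$.
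\end{corollary}

\begin{proof}
For this schedule, $\sigma_t^2=\Theta\big(t^{-2A\ln(1/\gamma)}\big)$, so the first claim follows from Theorem~\ref{thm:iff}. With $A$ above the threshold, $N$ rounds allow $T=\Theta(N/\log N)$ iterations with bounded $\Lambda_T$. Theorem~\ref{thm:main} then gives the upper bound.

For an arbitrary schedule, Jensen's inequality gives $\Lambda_T\ge T\gamma^{2N/T}$. By \eqref{eq:main},
\[
\cE_S=\Omega\Big(\frac1{\alpha T}+\alpha\gamma^{2N/T}\Big)=\Omega\Big(\max\Big\{\frac1T,\ \frac{\gamma^{N/T}}{\sqrt T}\Big\}\Big).
\]
If $\gamma^{N/T}\le N^{-1/4}$, then $1/T=\Omega(\log N/N)$. Otherwise the second term is at least $N^{-3/4}$, because $T\le N$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have determined the worst-case error of DPSVRG, up to network constants, for every uniformly mixing network and every gossip schedule. The centralized rate holds on all convex problems exactly when the mixing errors are square summable. Restarting the gossip counter in each epoch costs a logarithmic factor, while a logarithmic schedule without restarts attains $O(1/T)$ with the least possible order of communication for this method. We have not optimized the polynomial dependence on $\tau$, and the corresponding question for methods with momentum is not addressed here.

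\appendix

\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:filter}}
Doubly stochastic matrices are nonexpansive and preserve the subspace of zero mean. Unrolling the recursion and using Assumption~\ref{ass:net} gives
\[
\|Z_t^\perp\|\le\sum_{j=t_0}^t2^{-\lfloor(t-j)/\tau\rfloor}\|\Xi_j\| .
\]
The kernel has total mass at most $2\tau$. Both claims follow from Young's convolution inequality.

\subsection{Proof of Lemma~\ref{lem:valley}}
Define
\[
\varphi_0(u,v)=\max_{|y|\le1}\big\{yv-\tfrac12w(u)y^2\big\},\qquad
\varphi(\x)=\min_{\x'}\big\{\varphi_0(\x')+\tfrac12\|\x'-\x\|^2\big\}.
\]
Each function in the maximum is convex in $(u,v)$ and has its gradient in $[-\frac12,0]\times[-1,1]$. Hence $\varphi_0$ is convex with subgradients in this box. Also $\varphi_0\ge0$ and $\varphi_0(0,0)=0$. Its Moreau envelope $\varphi$ is therefore convex, $1$-smooth, nonnegative and zero at the origin. Moreover, $(-z,y)=\nabla\varphi(u,v)$ belongs to $\partial\varphi_0(u+z,v-y)$.

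If $u\ge0$, then $w(u+z)\ge1$. The maximizer defining $\varphi_0(u+z,v-y)$ is then unique, so $\varphi_0$ is differentiable at this point. It follows that $z=\frac12w'(u+z)y^2$, and that $y$ is the projection of $(v-y)/w(u+z)$ onto $[-1,1]$. For the given value of $w(u+z)$, this equation in $y$ has only one solution, because the projection is nonincreasing in $y$. When $|v|\le2$, the number $v/(1+w(u+z))$ lies in $[-1,1]$ and solves it.

\subsection{Proof of Lemma~\ref{lem:energy}}
We have $v_0=0$ and $v_t=\Phi_t(v_{t-1}-ay_{t-1})-a\Phi_tg$. Suppose $\|v_{t-1}\|\le2/\sqrt m$. Then all entries of $v_{t-1}$ lie in $[-2,2]$. By \eqref{eq:valley}, each entry of $y_{t-1}$ is the corresponding entry of $v_{t-1}$ times a factor in $[\frac14,\frac12]$. Hence
\[
\|v_t\|\le\Big(1-\frac a4\Big)\frac2{\sqrt m}+\frac a{2\sqrt m}=\frac2{\sqrt m}.
\]
By induction, for all $t\le k$, \eqref{eq:valley} holds and $\frac14\|v_t\|\le\|y_t\|\le1/\sqrt m$. The recursion also gives
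\[
a\|\Phi_tg\|\le\|v_{t-1}\|+\|v_t\|\le4\big(\|y_{t-1}\|+\|y_t\|\big).
\]
Squaring and summing, with $y_0=0$, proves the last claim.

\subsection{Proof of Lemma~\ref{lem:step}}
The rows of $(Q_t-X_t)/\alpha$ are subgradients of $H$ at the rows of $X_t$, and $H(0)=0$. Thus $\langle Q_t-X_t,X_t\rangle\ge\alpha\cH(X_t)$, and
\[
\|X_t\|^2+\|X_t-Q_t\|^2+2\alpha\cH(X_t)\le\|Q_t\|^2\le\|Y_t\|^2+2\delta_t\|Y_t^\perp\|+\delta_t^2 .
\]
The second inequality holds because $\Phi_tG$ has zero mean. Next, $\E_tU_t$ has rows $\nabla D_i(\x_{i,t-1})$, so convexity gives
\[
\E_t\|Y_t\|^2\le\|X_{t-1}\|^2-2\alpha\cD(X_{t-1})+\alpha^2\E_t\|U_t\|^2 .
\]
These two displays prove \eqref{eq:step}.

Inequality \eqref{eq:var} is the variance estimate of \cite{xiao}, applied at each node. Put $\mathbf d^l(\x)=\nabla f_i^l(\x)-\nabla f_i^l(0)$. Convexity and smoothness imply $\E_l\|\mathbf d^l(\x)\|^2\le2LD_i(\x)$. Row $i$ of $U_t$ equals
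\[
\mathbf d^l(\x_{i,t-1})-\big[\mathbf d^l(\tilde\x_i^{s-1})-\E_l\mathbf d^l(\tilde\x_i^{s-1})\big],
\]
so its second moment is at most $4LD_i(\x_{i,t-1})+4LD_i(\tilde\x_i^{s-1})$.

For \eqref{eq:gap}, note that $F-F^*=\frac1m\sum_jD_j+H$. Smoothness and $\|\nabla D_j\|^2\le2LD_j$ give $D_j(\x_i)\le2D_j(\x_j)+L\|\x_i-\x_j\|^2$. Averaging over $i,j$ and using $\frac1{m^2}\sum_{i,j}\|\x_i-\x_j\|^2=2\|X^\perp\|^2$ proves the first part. The same identity and the nonexpansiveness of the proximal operator give $\|X_t^\perp\|\le\|Q_t^\perp\|\le\|Y_t^\perp\|+\delta_t$.

\section{Proofs of Propositions}

\subsection{Proof of Proposition~\ref{prop:upper}}
Replace $\Phi_{k+1}$ by $J$. This preserves Assumption~\ref{ass:net} and the first $k$ iterations, and it makes $\delta_{k+1}=0$. All sums below run over $1\le t\le k+1$. Put
\[
P=\sum\E p_t,\qquad\Delta=\sum\E\|Y_t^\perp\|^2,\qquad A=\sum\delta_t^2\le\alpha^2\zeta^2\Lambda_k,\qquad R_0^2=(1+n_0)R^2 .
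\]

\textbf{Variance.} The first snapshot satisfies $\cD(\tilde X^0)\le LR^2/2$ and is used at most $K_1$ times. Each later snapshot averages $K_{s-1}$ earlier iterates and is used at most $\beta K_{s-1}$ times. By \eqref{eq:var}, convexity and $\alpha\le\alpha_{\max}$,
\begin{align}
\alpha^2\sum\E\|U_t\|^2&\le4\alpha^2L(1+\beta)\sum\E\cD(X_{t-1})+2\alpha^2L^2K_1R^2\notag\\
&\le\frac{4\alpha}3\sum\E\cD(X_{t-1})+n_0R^2\le\frac23P+n_0R^2 .\label{eq:U}
\end{align}

\textbf{Disagreement.} Apply Lemma~\ref{lem:filter} to \eqref{eq:Y}, with initial value $Y_1=X_0-\alpha U_1$. Using the middle bound of \eqref{eq:U},
\begin{equation}
\label{eq:Delta}
\Delta\le12\tau^2\Big(R^2+A+\sum\E\big[\|X_t-Q_t\|^2+\alpha^2\|U_t\|^2\big]\Big)\le12\tau^2(R_0^2+A+P).
\end{equation}

\textbf{General regularizer.} Sum \eqref{eq:step}, and use \eqref{eq:U}, the Cauchy--Schwarz inequality and \eqref{eq:Delta}:
\[
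\tfrac13P\le R_0^2+A+2\sqrt{A\Delta}\le R_0^2+A+\tfrac16(R_0^2+A+P)+72\tau^2A .
\]
Hence $P\lesssim R_0^2+\tau^2A$ and $\Delta\lesssim\tau^4(R_0^2+A)$. By \eqref{eq:gap},
\begin{equation}
\label{eq:regret}
\sum_{t=1}^k\E\,\cF(X_t)\le P/\alpha+4L(\Delta+A).
\end{equation}
Together with \eqref{eq:U} and $\alpha L\le1$, this proves the first claim.

\textbf{No regularizer.} If $h=0$, then $\nabla f(0)=0$, so $H=0$, $X_t=Q_t$ and $P=2\alpha\sum\E\cD(X_{t-1})$. Define $Z_0=0$ and $Z_t=\Phi_t(Z_{t-1}-\alpha G)$. These matrices have zero mean, so Lemma~\ref{lem:filter} gives $\sum\|Z_t\|^2\le4\tau^2A$. Moreover,
\[
X_t-Z_t=\Phi_t(X_{t-1}-Z_{t-1}-\alpha U_t).
\]
Since $D_i$ is convex, $L$-smooth and minimized at $0$, we have $\langle\nabla D_i(\x),\x\rangle\ge D_i(\x)+\frac1{2L}\|\nabla D_i(\x)\|^2$. It follows that $\langle\nabla D_i(\x),\x-\mathbf z\rangle\ge D_i(\x)-\frac L2\|\mathbf z\|^2$ for all $\mathbf z$. Therefore
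\[
\E_t\|X_t-Z_t\|^2\le\|X_{t-1}-Z_{t-1}\|^2-2\alpha\cD(X_{t-1})+\alpha L\|Z_{t-1}\|^2+\alpha^2\E_t\|U_t\|^2 .
\]
Summing and using \eqref{eq:U} gives $\frac13P\le R_0^2+4\tau^2\alpha LA$. Substituting this into \eqref{eq:Delta} and \eqref{eq:regret} yields $\sum_{t\le k}\E\cF(X_t)\lesssim\tau^4(R_0^2/\alpha+LA)$, which is the second claim.

\subsection{Proof of Proposition~\ref{prop:drift}}
Let $\omega=(2\tau+B)^{-1/2}<1$. Choose a width function with $w(u)=1+\omega u$ for $u\le1/\omega$. This is possible because $w(1/\omega)=2<3$. The recursion $u_t=\Phi_t\big((1-a\mu)u_{t-1}+az_{t-1}\big)$ gives
\begin{equation}
\label{eq:u}
u_t=a\sum_{j<t}(1-a\mu)^{t-1-j}\,\Phi_t\cdots\Phi_{j+1}z_j\ \ge\ 0 .
\end{equation}
Note that $(1-a\mu)^T\ge\frac12$ and $\bar u_t\ge(1-a\mu)\bar u_{t-1}$.

Suppose first that $\bar u_j>\frac1{4\omega}$ for some $j\le k$. Then $\bar u_t\ge\frac1{8\omega}\ge\frac{\omega B}8$ for $k<t\le T$, and we are done.

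Suppose instead that $\bar u_j\le\frac1{4\omega}$ for all $j\le k$. By Lemma~\ref{lem:energy}, \eqref{eq:valley} and $|y|\le1$, we have $\|z_j\|\le\frac\omega2\|y_j\|\le\frac{\omega}{2\sqrt m}$ for $j\le k$. Estimating \eqref{eq:u} as in Lemma~\ref{lem:filter} gives $\|u_j^\perp\|\le\tau a\omega/\sqrt m$. Thus each entry of $u_j$ is within $\tau\omega/2\le\frac1{4\omega}$ of $\bar u_j$, and each entry of $u_j+z_j$ is at most $\frac1{2\omega}+\frac\omega2\le\frac1\omega$. All nodes are therefore in the linear part of $w$, so $\bar z_j=\frac\omega2\|y_j\|^2$ for $j\le k$. For $k<t\le T$, averaging \eqref{eq:u} and applying Lemma~\ref{lem:energy} gives
\[
\bar u_t\ge\frac{a\omega}4\sum_{j\le k}\|y_j\|^2\ge\frac{\omega B}{256}.
\]

\subsection{Proof of Proposition~\ref{prop:fixed}}
We construct a test problem with step size $a=\alpha L/2$. It is then rescaled with $\ell=L/2$ and $\xi=1$, and the regularizer is added at the end.

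\textbf{Construction.} Take an orthonormal basis of the vectors of zero mean. Summed over its members $e$, the quantity $\sum_{t\le k}\|\Phi_te\|^2$ is the trace of the matrix defining $\Lambda_k$. Hence one member $e$ satisfies
\begin{equation}
\label{eq:good}
\sum_{t\le T_{S-1}}\|\Phi_te\|^2\ge\frac{\Lambda_{T_{S-1}}}m
\end{equation}
for infinitely many $S$. Among these we will choose $2\le S_1<S_2<\cdots$. Put $g=e/(2\sqrt m)$ and
\[
w(u)=\begin{cases}2-(1+u)^{-\varepsilon},&u\ge0,\\1+\varepsilon u,&u<0,\end{cases}
\qquad t_j=T_{S_j},\qquad\mu_j=\frac{4^{-j}}{t_j},\qquad\theta_j=1+2^{-j}.
\]
Write $x_+=\max\{x,0\}$. Define $\pi_j$ by $\pi_j(0)=0$ and $\pi_j'(x)=\mu_j\min\{x_+,t_j\}$, and let
\[
\pi(u,r)=\sum_{j\ge1}\pi_j(u-\theta_jr).
\]
We have $\sum_j\mu_j\le\frac16$, $1+\theta_j^2\le4$ and $0\le\pi_j'\le4^{-j}$. Hence $\pi$ is a valid penalty with bounded gradient. Before mixing, each node performs the step
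\begin{equation}
\label{eq:local}
u\leftarrow u+az-a\sum_lq_l,\qquad r\leftarrow r+a\sum_l\theta_lq_l,\qquad q_l=\pi_l'(u-\theta_lr).
\end{equation}
Here $0\le q_l\le\mu_l(u-\theta_lr)_+$. By induction, $r_t\ge0$ and $0\le u_t\le t$ entrywise. Thus Lemma~\ref{lem:energy} applies for every $k$.

\textbf{Escape.} Let $M_t=\bar u_t+\bar r_t$. Since $\theta_l\ge1$, \eqref{eq:local} gives $M_{t+1}\ge M_t+a\bar z_t$. Each entry of $u_t$ is at most $mM_t$, so \eqref{eq:valley} implies
\[
\bar z_t\ge\frac\varepsilon2(mM_t+2)^{-1-\varepsilon}\|y_t\|^2 .
\]
By convexity of $x\mapsto x^{2+\varepsilon}$, the quantity $(mM_t+2)^{2+\varepsilon}$ increases by at least $a\varepsilon\|y_t\|^2$ from $t$ to $t+1$. Lemma~\ref{lem:energy} now yields
\begin{equation}
\label{eq:escape}
(mM_{k+1}+2)^{2+\varepsilon}\ge\frac{\varepsilon a^3}{256m}\sum_{t\le k}\|\Phi_te\|^2 .
\end{equation}
This bound does not depend on the choice of the $S_j$. By \eqref{eq:good} and \eqref{eq:trace}, it shows that $M_t\to\infty$, and hence $\|\bar\x_t\|\to\infty$.

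\textbf{Activity of the $j$-th penalty.} Fix $j\ge2$ and consider $x=u-\theta_{j-1}r$ at a node. For $l<j$ we have $\theta_l\ge\theta_{j-1}$ and $r\ge0$, so $q_l\le\mu_lx_+$. For $l\ge j$ we use $q_l\le\mu_lmM_t$. Since $1+\theta_{j-1}\theta_l\le4$, the step \eqref{eq:local} replaces $x$ by at least
\[
x-4a\,x_+\sum_{l<j}\mu_l-4a\,mM_t\sum_{l\ge j}\mu_l\ \ge\ \min\{x,0\}-\frac{3m\,4^{-j}M_t}{t_j}.
\]
Mixing does not decrease the minimum over nodes, and $M_t$ is nondecreasing. Therefore
\[
\bar u_t-\theta_{j-1}\bar r_t\ge-3m\,4^{-j}M_t\qquad\text{for }t\le t_j .
\]
Put $\chi_j=2^{-j}/(1+\theta_{j-1})\in[2^{-j}/3,1]$. If $2^j\ge36m$, then for $t\le t_j$,
\[
\bar u_t-\theta_j\bar r_t=(1-\chi_j)(\bar u_t-\theta_{j-1}\bar r_t)+\chi_jM_t\ge\tfrac14\,2^{-j}M_t .
\]
Let $k_j=T_{S_j-1}$. At the averaged output of epoch $S_j$, the argument of $\pi_j$ lies between $2^{-j}M_{k_j+1}/4$ and $t_j$. On this range $\pi_j(x)=\mu_jx^2/2$. All other terms of $F$ are nonnegative, so after rescaling
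\[
T_{S_j}\,\Err_{S_j}\ge\frac L{64}\,16^{-j}M_{k_j+1}^2 .
\]
By \eqref{eq:good} and \eqref{eq:escape}, $M_{k_j+1}^2\ge c\,\Lambda_{k_j}^{2/(2+\varepsilon)}$ once $\Lambda_{k_j}$ exceeds a threshold. Both $c>0$ and this threshold depend only on $a,m,\varepsilon$. Since $\frac2{2+\varepsilon}>1-\varepsilon$ and $\Lambda_k\to\infty$, we can choose each $S_j$ so large that the right-hand side is at least $\Lambda_{k_j}^{1-\varepsilon}$.

\textbf{Adding the regularizer.} Along the trajectory, $u,r\ge0$ and $|v|\le2$. Translate $v$ by $2$, so that the trajectory lies in the nonnegative orthant. Subtract $\lambda\langle\mathbf 1,\x\rangle$ from every $f_i$ and set $h=\lambda\|\cdot\|_1$. The objective is unchanged on the orthant and does not decrease elsewhere, so $\x^{init}$ remains a minimizer. Finally, $\prox_h^\alpha\{\mathbf z+\alpha\lambda\mathbf 1\}=\mathbf z$ for all $\mathbf z\ge0$. Hence the iterates and their errors are unchanged.

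\begin{thebibliography}{99}
\bibitem{chen} A.~I. Chen and A.~Ozdaglar, ``A fast distributed proximal-gradient method,'' in \emph{Proc. Allerton Conference}, 2012.
\bibitem{jakovetic} D.~Jakoveti\'c, J.~Xavier, and J.~M.~F. Moura, ``Fast distributed gradient methods,'' \emph{IEEE Trans. Automatic Control}, vol.~59, 2014.
\bibitem{berahas} A.~S. Berahas, R.~Bollapragada, N.~S. Keskar, and E.~Wei, ``Balancing communication and computation in distributed optimization,'' \emph{IEEE Trans. Automatic Control}, vol.~64, 2019.
\bibitem{dpsvrg} X.~Li, Y.~Xu, J.~H. Wang, X.~Wang, and J.~C.~S. Lui, ``Decentralized stochastic proximal gradient descent with variance reduction over time-varying networks,'' arXiv:2112.10389, 2021.
\bibitem{xiao} L.~Xiao and T.~Zhang, ``A proximal stochastic gradient method with progressive variance reduction,'' \emph{SIAM J. Optimization}, vol.~24, 2014.
\bibitem{allenzhu} Z.~Allen-Zhu and Y.~Yuan, ``Improved SVRG for non-strongly-convex or sum-of-non-convex objectives,'' in \emph{Proc. ICML}, 2016.
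\bibitem{schmidt} M.~Schmidt, N.~Le~Roux, and F.~Bach, ``Convergence rates of inexact proximal-gradient methods for convex optimization,'' in \emph{Proc. NIPS}, 2011.
\bibitem{choi} W.~Choi, D.~Kim, and S.-B. Yun, ``Convergence results of a nested decentralized gradient method for non-strongly convex problems,'' \emph{J. Optimization Theory and Applications}, 2022.
\bibitem{ren} S.~Ren, N.~Michelusi, and E.~G. Larsson, ``Budget-constrained multi-consensus decentralized gradient descent,'' arXiv:2610.08508, 2026.
\bibitem{rogozin21} A.~Rogozin, V.~Lukoshkin, A.~Gasnikov, D.~Kovalev, and E.~Shulgin, ``Towards accelerated rates for distributed optimization over time-varying networks,'' in \emph{Proc. OPTIMA}, 2021.
\bibitem{rogozin23} A.~Rogozin, A.~Novitskii, and A.~Gasnikov, ``Decentralized proximal optimization method with consensus procedure,'' arXiv:2304.03557, 2023.
\bibitem{devolder} O.~Devolder, F.~Glineur, and Y.~Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Mathematical Programming}, vol.~146, 2014.
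\bibitem{zeng} J.~Zeng and W.~Yin, ``On nonconvex decentralized gradient descent,'' \emph{IEEE Trans. Signal Processing}, vol.~66, 2018.
\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.
\bibitem{zhu} T.~Zhu, F.~He, K.~Chen, M.~Song, and D.~Tao, ``Decentralized SGD and average-direction SAM are asymptotically equivalent,'' in \emph{Proc. ICML}, 2023.
\bibitem{diging} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optimization}, vol.~27, 2017.
\bibitem{kovalev} D.~Kovalev, E.~Gasanov, P.~Richt\'arik, and A.~Gasnikov, ``Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks,'' arXiv:2106.04469, 2021.
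\bibitem{nedic} A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Automatic Control}, vol.~54, 2009.
\bibitem{moreau} J.-J. Moreau, ``Proximit\'e et dualit\'e dans un espace hilbertien,'' \emph{Bull. Soc. Math. France}, vol.~93, 1965.
\bibitem{combettes} P.~L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping,'' \emph{SIAM J. Optimization}, vol.~25, 2015.
\bibitem{robbins} H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971.
\bibitem{hajek} B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Advances in Applied Probability}, vol.~14, 1982.
\end{thebibliography}

\end{document}
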